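# Counting the analog spins in the ground state of a clipped Ising machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipped Ising machines relax binary spins to an interval, and at negative gain $a$ some spins stay strictly inside it. We ask how many do so in the ground state of simCIM with Sherrington-Kirkpatrick couplings. For $-2<a\le-1.7$ we prove that the fraction is exactly $a^2/4$, although replica symmetry is broken in infinitely many steps. The ground state is then marginally stable, with susceptibility $|a|/2$. The same formula holds at any gain in $(-2,0)$ where replica symmetry breaking is full. Without that assumption, we prove throughout $(-2,0)$ that the fraction lies between $a^2/48$ and $a^2/4$, and that the energy gained over binary states lies between $|a|^3/96$ and $|a|^3/24$. The gapless-binary transition therefore occurs exactly at $a=0$ and is of third order.

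---

Analog Ising machines attack a binary optimization problem by letting real-valued spins evolve and then reading off their signs. Several successful designs clip the spins to an interval. One is simCIM [1], whose driving term $ax_i+\sum_jJ_{ij}x_j$ descends the energy

$$H_a(x)=-\frac a2\sum_i x_i^2-\frac12\sum_{i\ne j}J_{ij}x_ix_j,\qquad x\in[-B,B]^N. \tag{1}$$

Ballistic simulated bifurcation [2] has the same potential. The bound only fixes the scale, so we set $B=1$. We use Sherrington-Kirkpatrick (SK) couplings: $J_{ii}=0$, and the $J_{ij}=J_{ji}$ are independent centered Gaussians of variance $1/N$.

Zhou *et al.* [3] mapped the phases of Eq. (1) by the replica method. For $-2<a<0$, the spin distribution has a continuous band between two delta peaks at $\pm1$. The band disappears at a gapless-binary transition, which they place at $a=-0.24$ with one step of replica symmetry breaking (1RSB) and at $a=0$ with full RSB. They identify this transition as the best operating point, and the spins in the band as those that keep the search going [3,4]. This suggests a question that they leave aside: what is the weight of the band,

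$$f(x)=\frac1N\#\{i:|x_i|<1\},$$

when $x$ is a ground state, that is, a global minimizer of $H_a$?

Earlier work points to marginal stability. Replica calculations predict marginal ground states for the coherent Ising machine over a range of gains [5]. For Lotka-Volterra ecosystems, Biroli, Bunin and Cammarota [6] predicted by replicas that the number of surviving species saturates May's stability bound [7]. This is the closest analog of our formula. Rigorous results on marginal ground states concern spherical models [8]. For Ising spins, Auffinger, Chen and Zeng [9] proved that infinitely many RSB steps are needed at zero temperature. Lopatto [10] and H.-B. Chen [11] recently proved full RSB at positive and zero temperature, respectively. Their method needs the local susceptibility to decrease sufficiently fast with the field. This fails for a clipped spin, whose susceptibility is constant across the band.

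In this letter, we determine the weight of the band exactly on an interval of gains, and up to a constant factor on the whole gapless phase. To our knowledge, this is the first proof that the ground state of a box-constrained spin glass saturates the stability bound. All limits are for $N\to\infty$, and hold almost surely for every choice of ground states. Proofs are in the Supplementary Materials (SM).

*Gapless phase.* The unclipped spins form a set $S$, on which the Hessian is $|a|-J_S$, where $J_S$ is the principal submatrix. The spectrum of $J_S$ extends to $2\sqrt f$, so every local minimum has $f\le a^2/4+o(1)$. Our main result is that the ground state attains this bound.

**Theorem 1.** *Let $-2<a\le-1.7$. Ground states satisfy*

$$f(x)\to a^2/4. \tag{2}$$

*The eigenvalue distribution of $|a|-J_S$, normalized by $N$, converges to*

$$\frac1{2\pi}\sqrt{\lambda(2|a|-\lambda)}\,d\lambda,\qquad 0\le\lambda\le2|a|. \tag{3}$$

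*The Parisi solution has infinitely many RSB steps and susceptibility $\chi=|a|/2$. Every limit point $Q$ of $N^{-1}\sum_ix_i^2$ obeys*

$$\operatorname{erfc}\frac{1}{\sqrt{2Q}}\le1-\frac{a^2}4\le\operatorname{erfc}\frac{|a|-1}{\sqrt{2Q}}. \tag{4}$$

The effective gain $a_{\rm eff}=a+\chi$ of Ref. [3] is thus exactly $a/2$. Equation (4) shows that the amplitude sets in very abruptly at the bifurcation threshold: $Q\sim1/(2|\ln(a+2)|)$ as $a\downarrow-2$.

*The last step of replica symmetry breaking.* At zero temperature, the Parisi solution consists of a stiffness $b$ and a nondecreasing function $\gamma$ on $[0,Q)$ (SM Sec. 3). These play the roles of $-a_{\rm eff}$ and of the 1RSB parameter $m\beta$. We say that the solution has a *last step* if $\gamma$ is constant on some interval $(q,Q)$. Every finite-step solution has one, and a full RSB solution does not.

**Theorem 2.** *Let $-2<a<0$, and take a subsequence along which $N^{-1}\sum_ix_i^2\to Q$. If the Parisi solution at $Q$ has no last step, then Eqs. (2) and (3) hold along this subsequence, and $b=\chi=|a|/2$.*

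The mechanism is short. An unclipped spin has response $1/b$ and a clipped spin has none, so $\chi=f/b$. The Onsager reaction gives $|a|=b+\chi$. Without a last step, the mean square response equals one, so $f=b^2$. These three relations determine $f$ without any further knowledge of $\gamma$.

The work in Theorem 1 is to exclude a last step. For Ising spins, a last step would make the mean square response diverge. For clipped spins the response is bounded, so a quantitative argument is needed. Ours rests on a covariance inequality between the clipped field and the part removed by clipping (SM Sec. 4).

*Gapless-binary transition.* The energy gained by allowing analog spins is

$$\Delta_N(a)=\frac1N\Big[\min_{\{\pm1\}^N}H_a-\min_{[-1,1]^N}H_a\Big].$$

It vanishes for $a\ge0$, where $H_a$ is concave in each spin.

**Theorem 3.** *For every $-2<a<0$, up to $o(1)$ terms,*

$$\max\Big(|a|-1,\frac{a^2}{48}\Big)\le f(x)\le\frac{a^2}4,\qquad \frac{|a|^3}{96}\le\Delta_N(a)\le\frac{|a|^3}{24}. \tag{5}$$

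The band thus survives beyond the 1RSB binary point and vanishes quadratically at $a=0$. The singular part of the energy is cubic, and in this sense the transition is of third order.

*Implications to decoding.* The same estimates bound the decoded energy $E_{\rm dec}$, the Ising energy per spin of $\operatorname{sgn}x$. If $E_{\rm SK}$ is the SK ground-state energy per spin, then

$$E_{\rm dec}-E_{\rm SK}\le c\,|a|^3\sqrt{\ln(4/|a|)}+o(1) \tag{6}$$

for an absolute constant $c$. This accounts for the flatness of the simCIM decoded energy near the transition in Ref. [3].

*Conclusion.* The weight of the simCIM band has a closed form in a regime where no finite RSB scheme is exact. We have not proved Eq. (2) unconditionally for $-1.7<a<0$, where only Theorems 2 and 3 apply. The value $-1.7$ comes from our estimates, and we do not expect it to mark a transition.

# Supplementary Materials

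We write $\kappa=-a$, $\|x\|^2=N^{-1}\sum_ix_i^2$ and $U(x)=x^TJx/(2N)$. Ground states maximize $U(x)-\kappa\|x\|^2/2$, and $e_N$ denotes the maximum.

## 1 Stability of local minima

For 1-Lipschitz $\varphi$, Gaussian concentration shows that $N^{-1}\operatorname{tr}\varphi(J_S)$ deviates from its mean by $t$ with probability at most $2e^{-N^2t^2/4}$ [12]. There are only $2^N$ sets $S$. By Wigner's theorem, almost surely, every sequence of sets with $|S|/N\to f>0$ therefore satisfies

$$\frac1N\sum_j\delta_{\lambda_j(J_S)}\to\frac1{2\pi}\sqrt{(4f-\lambda^2)_+}\,d\lambda. \tag{S1}$$

At a local minimum with unclipped set $S$, we have $(Jx)_i=\kappa x_i$ on $S$ and $\kappa-J_S\succeq0$. Hence

$$f(x)\le\kappa^2/4+o(1), \tag{S2}$$

uniformly over $\kappa\in[0,2]$ and all local minima. This is May's argument [7], made uniform in $S$.

## 2 The Parisi formula of simCIM

Let $0<Q\le1$ and $b\in\mathbb R$. Let $\gamma\ge0$ be nondecreasing, right-continuous and integrable on $[0,Q)$. For a closed set $\Sigma\subseteq[-1,1]$ and a continuous function $\psi$, let $u(t,w)$ solve

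$$\partial_tu+\tfrac12(u''+\gamma u'^2)=0,\qquad u(Q,w)=\max_{x\in\Sigma}\Big[wx-\frac b2x^2+\psi(x)\Big],$$

where primes on $u$ denote derivatives in $w$. The Parisi functional is

$$\mathcal P(Q,\gamma,b;\psi)=u(0,0)+\frac{bQ}2-\frac12\int_0^Qt\gamma(t)\,dt.$$

Unless stated otherwise, $\Sigma=[-1,1]$ and $\psi=0$. We use four known facts.

**(F1) Ground-state formula** [13, Theorem 1.2]. Let $\Sigma$ be finite and contain $0,\pm1$. The maximum of $U$ over $x\in\Sigma^N$, with $\|x\|^2$ in a sufficiently slowly shrinking window around $Q$, tends almost surely to $\inf_{\gamma,b}\mathcal P$. The atom at $Q$ allowed in Ref. [13] is absorbed into $b$.

**(F2) Guerra's bound** [14,15]. Almost surely, for all parameters and all configurations with $\|x\|^2\to Q$ along a subsequence,

$$\limsup\Big[U(x)+\frac1N\sum_i\psi(x_i)\Big]\le\mathcal P(Q,\gamma,b;\psi).$$

For finite $\Sigma$ and step functions $\gamma$, this is the $\beta\to\infty$ limit of the bound at fixed self-overlap in Ref. [15], with single-spin weight $e^{\beta\psi}$. Rounding to a fine grid, continuity of $\mathcal P$ and Gaussian concentration give the stated form.

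**(F3) Control representation** [16,17]. For a Brownian motion $W$,

$$u(0,0)=\sup_v\mathbb E\Big[u\Big(Q,W_Q+\int_0^Q\gamma v\,dt\Big)-\frac12\int_0^Q\gamma v^2dt\Big],$$

where $v$ is adapted and $|v|\le1$. Inserting the terminal condition and optimizing over $v$ first gives, as in Ref. [18],

$$\mathcal P=\sup_Z\Big\{\mathbb E[ZW_Q+\psi(Z)]+\frac12\int_0^Q\gamma(t)(\mathbb EZ_t^2-t)\,dt-\frac b2(\mathbb EZ^2-Q)\Big\}. \tag{S3}$$

Here $Z$ is a $\Sigma$-valued function of the path on $[0,Q]$, and $Z_t$ is its conditional mean at time $t$.

**(F4) Optimal diffusion** [17, Sec. 6]. If the terminal condition is even, convex and 1-Lipschitz, so is each $u(t,\cdot)$. Also, $u''$ is continuous and bounded away from $t=Q$. Define

$$dX_t=\gamma u'(t,X_t)\,dt+dW_t,\quad X_0=0,\qquad M_t=u'(t,X_t),\quad C_t=u''(t,X_t).$$

Then $dM_t=C_t\,dW_t$ and $\frac d{dt}\mathbb EC_t=-\gamma\,\mathbb EC_t^2$. The optimal control is $M_t$, so $Z=M_Q$ attains Eq. (S3).

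Call $Z\in[-1,1]$ *admissible* at $Q<1$ if $\mathbb EZ^2=Q$ and $\int_t^Q(\mathbb EZ_s^2-s)\,ds\ge0$ for all $t\in[0,Q]$.

**Lemma 1.** *Almost surely, $\liminf e_N\ge\mathbb E[ZW_Q]-\kappa Q/2$ for all admissible pairs $(Q,Z)$.*

*Proof.* The right side is deterministic, so it suffices to treat one pair. Round $Z$ without bias to a neighboring point $\tilde Z$ of the grid $\Sigma=\{j/k:|j|\le k\}$. Put $\eta=\mathbb E(\tilde Z-Z)^2\le k^{-2}$ and $\tilde Q=Q+\eta=\mathbb E\tilde Z^2$. If $\eta>0$, generate the rounding from the increment of $W$ on $[Q,Q+\eta/2]$.

Then $\mathbb E\tilde Z_t^2\ge Q$ on that interval, and $\mathbb E\tilde Z_t^2=\tilde Q$ afterwards. Hence $\tilde Z$ is admissible at $\tilde Q$. Since $\gamma$ is nonnegative and nondecreasing, the middle term of Eq. (S3) is nonnegative at $\tilde Z$. For all $\gamma$ and $b$, the functional for the grid at $\tilde Q$ is therefore at least $\mathbb E[\tilde ZW_{\tilde Q}]\ge\mathbb E[ZW_Q]-\eta$. Apply (F1) and let $k\to\infty$. ∎

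For $b>0$, the spin $M_Q$ is $X_Q/b$ clipped to $[-1,1]$. Set

$$\Gamma(t)=\mathbb EM_t^2,\qquad p=\mathbb P(|X_Q|<b),\qquad\chi=p/b.$$

**Lemma 2.** *Let $b>0$.*

*(a) $u''(t,w)\le(b-\int_t^Q\gamma)^{-1}$ whenever the bracket is positive.*

*(b) $X_Q$ has a density bounded by $(2\pi Q)^{-1/2}$.*

*(c) $\Gamma\in C^1[0,Q]$, with $\Gamma'(t)=\mathbb EC_t^2$ for $t<Q$ and $\Gamma'(Q)=p/b^2$. Moreover $\mathbb EC_t=\chi+\int_t^Q\gamma\Gamma'ds$.*

*(d) Directional derivatives of $\mathcal P$ in $\gamma$, in $b$ and in smooth even $\psi$ are obtained by holding $Z=M_Q$ fixed in Eq. (S3).*

*Proof.* (a) For step functions $\gamma$, the function $C=u''$ solves $\partial_tC+\frac12C''+\gamma u'C'+\gamma C^2=0$, with terminal value at most $1/b$. The stated bound solves the same equation, so the comparison principle applies. The bound survives uniform limits of $u$. Together with (F4), it shows that $u''$ is bounded on all of $[0,Q)\times\mathbb R$.

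(b) Write $W_t$ as $tW_Q/Q$ plus an independent bridge. The drift is nondecreasing in $X$. With the bridge fixed, raising $W_Q$ by $\delta$ therefore raises $X_Q$ by at least $\delta$.

(c) Differentiate $u'(t,w)=\mathbb E[M_Q\mid X_t=w]$ along the flow. By the argument in (b), $X_Q\neq\pm b$ almost surely, so

$$C_t=\frac1b\,\mathbb E\Big[\mathbf 1\{|X_Q|<b\}\exp\int_t^Q\gamma C_s\,ds\ \Big|\ X_t\Big].$$

By martingale convergence, $C_t\to b^{-1}\mathbf 1\{|X_Q|<b\}$ boundedly as $t\uparrow Q$. The claims now follow from (F4).

(d) A small perturbation changes $u$ by a uniformly small amount. Convexity and the bound on $u''$ give the same for $u'$. Gronwall's inequality then gives the same for $X$ and $M_Q$. The maximizer in Eq. (S3) is thus continuous in the perturbation, and the envelope theorem applies. ∎

## 3 The saddle point and the spin distribution

Fix $0<\kappa<2$. Pass to a subsequence along which the empirical distribution of the ground-state amplitudes $|x_i|$ converges, and let $Q=\lim\|x\|^2$. Equation (S2) gives $Q\ge1-\kappa^2/4>0$.

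We also have $Q<1$. For $\kappa\ge1.7$, the case $Q=1$ and (F2) with $\gamma=b=0$ would give $\limsup e_N\le\sqrt{2/\pi}-0.85<0$, which is worse than $x=0$. For other gains, use Eq. (S8) below, whose proof does not depend on Secs. 3–5.

Let $\mathcal S\subseteq[0,Q)$ be the support of $d\gamma$, counting $\gamma(0)$ as an atom at zero. By the *Parisi solution* we mean a pair given by the next lemma.

**Lemma 3.** *There is a minimizer $(\gamma,b)$ of $\mathcal P(Q,\cdot,\cdot)$ with $b>0$ such that:*

*(a) $M_Q$ is admissible, and $\mathcal P=\mathbb E[M_QW_Q]$;*

*(b) $\mathcal S\ne\emptyset$, and each $q\in\mathcal S$ satisfies $\Gamma(q)=q$ and $\mathbb EC_q^2\le1$;*

*(c) $p\le b^2$ and $C_0=\chi+\int_0^Q\gamma\le1$.*

*Proof.* First minimize under the restriction $b\le3$. Taking $Z=1$ in Eq. (S3) gives $\mathcal P\ge\frac12(1-Q)(\int\gamma-b)$. Along a minimizing sequence, $b_j$ and $\int\gamma_j$ are therefore bounded. By Helly's theorem we may assume that $\gamma_j\,dt\to\gamma\,dt+c\,\delta_Q$ weakly, with $c\ge0$, and that $b_j\to b+c$. For each $Z$, the expression in Eq. (S3) converges to its value at $(\gamma,b)$. Thus $(\gamma,b)$ is a restricted minimizer.

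For $b<0$ we have $\partial_b\mathcal P=-(1-Q)/2<0$. For $b>0$ we have $\partial_b\mathcal P=(Q-\Gamma(Q))/2$, which is negative for small $b$ by Lemma 2(b). Hence the minimizer has $b>0$ and $\Gamma(Q)\ge Q$, with equality if $b<3$.

Put $G(t)=\int_t^Q(\Gamma(s)-s)\,ds$. Adding $\epsilon\mathbf 1_{[t,Q)}$ to $\gamma$ shows that $G\ge0$. Rescaling $\gamma$ shows that

$$\int G\,d\gamma=\int_0^Q\gamma(t)(\Gamma(t)-t)\,dt=0.$$

So each $q\in\mathcal S$ minimizes $G$, which gives $\Gamma(q)=q$ and $\Gamma'(q)\le1$. This includes $q=0$, because $\Gamma(0)=0$ by symmetry.

There are now three cases.

- Suppose $\gamma=0$. Then $\Gamma(Q)\le Q/b^2$, so $b<3$ and $\Gamma(Q)=Q$. The Hermite expansion of the nonlinear function $u'(Q,\cdot)$ shows that $\Gamma$ is strictly convex. Then $G(0)<0$, so this case cannot occur.
- If $\mathcal S$ accumulates at $Q$, then $\Gamma(Q)=Q$ by continuity.
- Otherwise $\gamma=m$ on $[q,Q)$, where $q=\max\mathcal S$. Lemma 2(c) gives $m(Q-q)\le\mathbb EC_q\le1$. If $b=3$, Lemma 2(a) gives $\Gamma'\le1/4$ on $[q,Q]$, contradicting $\Gamma(Q)\ge Q$. So $b<3$ and $\Gamma(Q)=Q$.

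This proves (a) and (b). By admissibility and Eq. (S3), every pair has $\mathcal P\ge\mathbb E[M_QW_Q]$, so the minimizer is global.

Since $G\ge0$ and $\Gamma(Q)=Q$, we have $p/b^2=\Gamma'(Q)\le1$. Next,

$$\int\gamma\Gamma'dt=\int(\Gamma(Q)-\Gamma(q))\,d\gamma(q)=\int(Q-q)\,d\gamma(q)=\int\gamma\,dt,$$

which gives the formula for $C_0$. Finally, $C_0=\mathbb EC_{\min\mathcal S}\le1$. ∎

**Lemma 4.** *The limiting distribution of $|x_i|$ is that of $|M_Q|$. Moreover,*

$$\liminf f(x)\ge p,\qquad\kappa\le b+\chi. \tag{S4}$$

*Proof.* Lemmas 1 and 3(a) give $\liminf U(x)\ge\mathcal P$. For smooth even $\psi$, (F2) and Lemma 2(d) then give

$$\epsilon\lim\frac1N\sum_i\psi(x_i)\le\epsilon\,\mathbb E\psi(M_Q)+o(\epsilon)$$

for both signs of $\epsilon$. This identifies the distribution. Since $(-1,1)$ is open, $\liminf f\ge p$.

Next, move the spins to $\tilde x_i=x_i+\epsilon x_i(1-x_i^2)$, which stays in the cube for $0<\epsilon\le1/2$. Then $\|\tilde x\|^2\to Q+\delta$, where

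$$\delta=2\epsilon\,\mathbb E[M_Q^2(1-M_Q^2)]+O(\epsilon^2).$$

The expectation is positive, because $Q<1$ and $X_Q$ has no atoms. Only unclipped spins move, and they satisfy $(Jx)_i=\kappa x_i$. Hence

$$\liminf U(\tilde x)\ge\mathcal P+\kappa\delta/2-O(\delta^2).$$

Apply (F2) at $Q+\delta$, with the same $b$ and with $\gamma$ shifted to the right by $\delta$ and extended by zero. The resulting upper bound is

$$\mathbb Eu(0,W_\delta)+\frac{b(Q+\delta)}2-\frac12\int_0^Q(t+\delta)\gamma\,dt=\mathcal P+\frac\delta2\Big(C_0+b-\int\gamma\Big)+o(\delta).$$

By Lemma 3(c), the bracket equals $b+\chi$. Let $\epsilon\downarrow0$. ∎

*Proof of Theorem 2.* Without a last step, $\Gamma(q)=q$ along a sequence $q\uparrow Q$. Hence $\Gamma'(Q)=1$, so $p=b^2$ and $\chi=b$. Equations (S2) and (S4) give

$$\kappa^2/4\le b^2=p\le\liminf f\le\limsup f\le\kappa^2/4.$$

Equation (3) follows from Eq. (S1). ∎

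## 4 A covariance inequality for clipping

Fix $\ell>0$ and write $\hat y=\max(-\ell,\min(\ell,y))$. Let $Y$ have a density $\rho$ satisfying

$$(\ln\rho)'(y)=y_0-y+\theta\hat y, \tag{S5}$$

where $y_0\in\mathbb R$ and $\theta\ge0$. Put $r=\mathbb P(|Y|<\ell)$ and $K=\operatorname{Cov}(\hat Y,Y-\hat Y)$.

**Lemma 5.** *We have $K>0$. If $\theta\le1$, then $K\ge\frac2\pi r(1-r)$.*

*Proof.* The variable $\hat Y$ is constant on each of the two half-lines where $Y-\hat Y\neq0$. Therefore

$$K=\mathbb E(Y-\ell)_+\,\mathbb E(\ell-\hat Y)+\mathbb E(-Y-\ell)_+\,\mathbb E(\ell+\hat Y)>0.$$

By reflection, it suffices to bound the first product below by $\frac2\pi r\,\mathbb P(Y>\ell)$.

Let $\mu(s)$ be the mean of the density proportional to $e^{st-t^2/2}$ on $t>0$, and take $s=(\ln\rho)'(\ell)$. For $t>0$, the function $\rho(\ell+t)$ is proportional to $e^{st-t^2/2}$. The function $\rho(\ell-t)$ is $e^{-st-t^2/2}$ times a nondecreasing factor. Hence

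$$\mathbb E[Y-\ell\mid Y>\ell]=\mu(s),\qquad\mathbb E[\ell-Y\mid Y<\ell]\ge\mu(-s).$$

Let $F$ be the distribution function of $Y$. For $\theta\le1$ the density is log-concave, so $F/\rho$ is nondecreasing. It follows that

$$\frac{\mathbb E(\ell-\hat Y)}r=\frac{\int_{-\ell}^\ell F}{\int_{-\ell}^\ell\rho}\ge\frac{\int_{-\infty}^\ell F}{\int_{-\infty}^\ell\rho}=\mathbb E[\ell-Y\mid Y<\ell].$$

It remains to show that $\mu(s)\mu(-s)\ge\mu(0)^2=2/\pi$. The left side is the mean of $z=t_1t_2$ under the product of the two half-line densities. In terms of $z$ and $d=|t_1-t_2|$, the joint density is proportional to

$$\cosh(sd)\,e^{-d^2/2-z}\,(d^2+4z)^{-1/2},\qquad d,z>0.$$

The mixed derivative of its logarithm is $4d/(d^2+4z)^2>0$. Thus $\mathbb E[z\mid d]$, which does not depend on $s$, increases with $d$. The increasing weight $\cosh(sd)$ can only raise its average. ∎

## 5 Exclusion of the last step

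Suppose that $\gamma=m$ on $[q,Q)$, where $q=\max\mathcal S$. As in Ref. [10], we compare the optimality conditions at the two ends of this interval. Put

$$L=Q-q,\qquad\ell=b/\sqrt L,\qquad\theta=mL/b.$$

On $[q,Q]$, the function $e^{mu}$ solves the backward heat equation. Given $X_q=w$, the field $X_Q$ therefore has density proportional to $\exp[mu(Q,z)-(z-w)^2/(2L)]$. Thus $Y=X_Q/\sqrt L$ obeys Eq. (S5) with $y_0=w/\sqrt L$, and $M_Q=\hat Y/\ell$.

Conditionally on $X_q$, define $r$ and $K$ as in Sec. 4, and set

$$V=\operatorname{Var}\hat Y,\qquad A=\operatorname{Cov}(\hat Y,Y)=V+K.$$

Differentiating the conditional mean of $M_Q$ in $w$ gives $C_q=A/b$. Integration by parts with Eq. (S5) gives $A=r+\theta V$. Equivalently,

$$(1-\theta)V=r-K,\qquad(1-\theta)A=r-\theta K. \tag{S6}$$

Now average over $X_q$. The relations $\Gamma(Q)-\Gamma(q)=L$, $\mathbb EC_q^2\le1$ and $p\le b^2$ of Lemma 3 become

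$$\mathbb EV=b^2,\qquad\mathbb EA^2\le b^2,\qquad\mathbb Er=p\le b^2.$$

Let $n=\mathbb EK/p>0$. Since $b^2+np=\mathbb EA\le b$, we obtain

$$b+n\chi\le1,\qquad\chi\le b. \tag{S7}$$

So far, the gain is arbitrary.

*Proof of Theorem 1.* Let $\kappa\ge1.7$, and suppose there is a last step. If $n\ge1$, Eqs. (S4) and (S7) give $\kappa\le1$. Hence $n<1$, and

$$\frac{(1+n)\kappa}2\le\frac{(1+n)(b+\chi)}2\le b+n\chi\le1.$$

Thus $n\le3/17$. Averaging Eq. (S6) gives $(1-\theta)b^2=(1-n)p$. Since $0<p\le b^2$, this implies $n\le\theta<1$.

Put $\nu=K/r$, which lies in $[0,1]$ by Eq. (S6). Lemma 5 says that $r\ge1-\pi\nu/2$. Therefore

$$(1-\theta)^2A^2=r^2(1-\theta\nu)^2\ge r\Big(1-\frac\pi2\nu\Big)_+(1-\theta\nu)^2.$$

The factor multiplying $r$ is convex in $\nu\in[0,1]$, being a product of nonnegative, nonincreasing convex functions. Under the law weighted by $r/p$, the mean of $\nu$ is $n$. Jensen's inequality gives

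$$p\Big(1-\frac\pi2n\Big)(1-\theta n)^2\le(1-\theta)^2b^2=p(1-\theta)(1-n).$$

The function $(1-\theta)/(1-\theta n)^2$ decreases for $\theta\in[n,1]$, since its derivative has the sign of $2n-1-\theta n\le-(1-n)^2$. Replacing $\theta$ by $n$ yields $1-\pi n/2\le(1+n)^{-2}$. Using $0<n\le3/17$, we get

$$\frac\pi2\ge\frac{2+n}{(1+n)^2}\ge\frac{629}{400}=1.5725.$$

This is false, since $\pi/2<1.571$.

There is thus no last step, and $\mathcal S$ is infinite. Theorem 2 applies along every subsequence chosen in Sec. 3. This proves Eqs. (2) and (3), and gives $b=\chi=\kappa/2$.

Finally, Lemma 3(c) gives $|X_Q-W_Q|\le\int\gamma\le1-b$. Hence

$$\mathbb P(|W_Q|\ge1)\le1-p\le\mathbb P(|W_Q|\ge2b-1),$$

which is Eq. (4). ∎

## 6 The gapless-binary transition

We prove Theorem 3 and Eq. (6).

*Upper bounds.* The bound on $f$ is Eq. (S2). As a function of $\kappa$, $\Delta_N$ is convex and vanishes at zero. Almost everywhere, its derivative is $(1-\|x\|^2)/2\le f/2$. Integrating Eq. (S2) gives $\Delta_N\le\kappa^3/24+o(1)$.

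*Lower bound on the energy.* We apply Lemma 1 to the Parisi martingale of the Ising SK model at inverse temperature $\beta>1$. Let $\alpha$ be the distribution function of its Parisi measure. In this step only, $u$ and $X$ solve

$$\partial_tu+\tfrac{\beta^2}2(u''+\alpha u'^2)=0,\quad u(1,w)=\ln\cosh w,\qquad dX_t=\beta^2\alpha u'\,dt+\beta\,dW_t.$$

Again $X_0=0$, $M_t=u'(t,X_t)$ and $C_t=u''(t,X_t)$, so $dM_t=\beta C_t\,dW_t$. Lopatto [10, Theorem 1.1, Lemma 2.6, Propositions 3.1 and 4.1] proves that the Parisi measure has support $[0,q_\beta]$, and that for $0<t\le q_\beta$:

- $\mathbb EM_t^2=t$ and $\beta^2\mathbb EC_t^2=1$;
- $u'''\le-2\alpha u'u''$ for $w\ge0$;
- the density of $X_t$ is $e^{\alpha(t)u}$ times an even log-concave function.

Integrate $(e^{\alpha u}u'u'')'$ by parts against this even log-concave function, which decreases in $|w|$. The result is

$$0\le\mathbb E[\alpha M_t^2C_t+C_t^2+M_tu''']\le\mathbb E[C_t^2-\alpha M_t^2C_t].$$

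Also, $u''+\alpha u'^2$ is nonincreasing in $|w|$ and $|u'|\to1$ at infinity, so $C_t\ge\alpha(1-M_t^2)$. The two estimates together give

$$\alpha(t)\,\mathbb EC_t\le2\,\mathbb EC_t^2=2/\beta^2.$$

The case $t=q_\beta$ is due to Chen [11].

Let $D(t)=\beta\int_t^1\alpha$. On $[0,q_\beta]$, Itô's formula gives $\frac d{dt}\mathbb EC_t=-\beta^2\alpha\,\mathbb EC_t^2=-\alpha$. Since $C_{q_\beta}=1-M_{q_\beta}^2$, it follows that $\beta\,\mathbb EC_t=D(t)$ there. Thus $\beta\alpha D\le2$ on $[0,q_\beta]$, and also beyond $q_\beta$, where $\alpha=1$ and $D$ decreases. As $D'=-\beta\alpha$ and $D(1)=0$, we obtain

$$D(t)\le2\sqrt{1-t},\qquad1-q_\beta\le2/\beta^2.$$

The integral $\int_0^1D=\beta\int_0^1t\alpha\,dt$ is the $\beta$-derivative of the limiting log-partition function per spin [19]. By convexity, it tends to $|E_{\rm SK}|$ as $\beta\to\infty$.

Fix $\tau\in(0,1)$. For large $\beta$, the variable $M_{1-\tau}$ is admissible at $1-\tau$, and

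$$\mathbb E[M_{1-\tau}W_{1-\tau}]=\int_0^{1-\tau}D\ge\int_0^1D-\frac43\tau^{3/2}.$$

Lemma 1 and the limit $\beta\to\infty$ give $\liminf\Delta_N\ge\kappa\tau/2-\frac43\tau^{3/2}$. At $\tau=\kappa^2/16$, this equals $\kappa^3/96$.

*Lower bounds on the band.* The function $U$ is affine in each spin, so its maximum over the cube is attained at a binary state. Thus $\Delta_N\le\kappa(1-\|x\|^2)/2$, and

$$f(x)\ge1-\|x\|^2\ge\kappa^2/48-o(1). \tag{S8}$$

For the other bound, take a subsequence as in Sec. 3. Without a last step, $f\to\kappa^2/4\ge\kappa-1$. With a last step, Eq. (S7) gives $\chi\le b\le1$, and Eq. (S4) yields

$$\liminf f\ge b\chi\ge b+\chi-1\ge\kappa-1.$$

*Decoded energy.* Let $\sigma=\operatorname{sgn}x$, with either sign at zero. The vector $d=\sigma-x$ is supported on $S$, where the gradient of $H_a$ vanishes. Since $H_a(x)$ is at most the energy of every binary state,

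$$E_{\rm dec}-E_{\rm SK}\le\frac{d^T(\kappa-J)d}{2N}+o(1)\le\frac f2\big(\kappa+\|J_S\|_{\rm op}\big)+o(1).$$

For $0<\phi\le1$, there are at most $(e/\phi)^{\phi N}$ sets of size at most $\phi N$. For each of them, $\|J_S\|_{\rm op}$ exceeds $2\sqrt\phi+t+o(1)$ with probability at most $e^{-Nt^2/4}$. All these norms are therefore $O(\sqrt{\phi\ln(e/\phi)})$ for large $N$. Equation (S2) now gives Eq. (6). ∎

## References

[1] E. S. Tiunov, A. E. Ulanov and A. I. Lvovsky, Opt. Express **27**, 10288 (2019).

[2] H. Goto *et al.*, Sci. Adv. **7**, eabe7953 (2021).

[3] S. Zhou, K. Y. M. Wong, J. Wang, D. S. W. Hui, D. Ebler and J. Sun, *Phase analysis of Ising machines and their implications on optimization*, arXiv:2507.08533.

[4] S. Zhou *et al.*, *Optimality and annealing path planning of dynamical analog solvers*, arXiv:2603.13778.

[5] A. Yamamura, H. Mabuchi and S. Ganguli, *Geometric landscape annealing as an optimization principle underlying the coherent Ising machine*, arXiv:2309.08119.

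[6] G. Biroli, G. Bunin and C. Cammarota, New J. Phys. **20**, 083051 (2018).

[7] R. M. May, Nature **238**, 413 (1972).

[8] M. Sellke, *On marginal stability in low temperature spherical spin glasses*, Commun. Math. Phys. (2025).

[9] A. Auffinger, W.-K. Chen and Q. Zeng, Commun. Pure Appl. Math. **73**, 921 (2020).

[10] P. Lopatto, *Full replica symmetry breaking in the Sherrington-Kirkpatrick model*, arXiv:2607.11756 (version of October 2026).

[11] H.-B. Chen, *FRSB in the SK spin glass: convergence to full-interval support at zero temperature*, arXiv:2607.18032.

[12] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).

[13] A. Jagannath and S. Sen, *On the unbalanced cut problem and the generalized Sherrington-Kirkpatrick model*, arXiv:1707.09042.

[14] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).

[15] D. Panchenko, Rev. Math. Phys. **17**, 793 (2005).

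[16] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

[17] A. El Alaoui, A. Montanari and M. Sellke, Ann. Probab. **49**, 2922 (2021).

[18] J.-C. Mourrat, *Un-inverting the Parisi formula*, arXiv:2308.10715.

[19] D. Panchenko, Electron. Commun. Probab. **13**, 241 (2008).
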